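# A short proof of strong polynomiality of policy iterations for average-cost MDPs with a fixed failure probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a finite Markov Decision Process (MDP) has a state that is entered with probability at least $\gamma>0$ at every step, whatever the current state and action. Feinberg and Huang proved that, for fixed $\gamma$, Howard's and simple policy iterations minimize average costs for such an MDP in strongly polynomial time. This note derives their iteration bound, for both algorithms at once, from three applications of one scalar identity. The proof uses neither discounting nor linear programming.

*Keywords:* Markov Decision Process; Average cost; Policy iteration; Stationary distribution; Strongly polynomial

## 1. Introduction

Howard's policy iteration algorithm [6] is a standard method for minimizing average costs in finite Markov Decision Processes (MDPs), but in general it can take exponentially many steps [3]. Replacement and maintenance models often have additional structure: in every period the machine fails with probability at least $\gamma>0$, and a failure always leads to the same state. For such MDPs with $m$ states and $n$ actions, Feinberg and Huang [4] showed that Howard's and simple policy iterations stop within $O(m(n-m)\gamma^{-1}\log(m^2\gamma^{-1}))$ iterations. They passed to a discounted MDP by the transformation of Ross [10], matched the runs of the algorithms on the two models, and invoked the theorem of Ye [12].

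Ye's analysis rests on linear programming, and Kitahara and Mizuno [7] extended it to general linear programs. Hansen et al. [5], Akian and Gaubert [1], and Scherrer [11] gave more direct arguments and better bounds. The simplest complete proof of the theorem in [4] that we know combines Ross's transformation with [11]. After the reduction, it uses a matrix-inverse formula for the difference of two value vectors, the componentwise monotonicity of these vectors, a separate contraction estimate for each algorithm, and the elimination of actions in successive phases.

In this note, the jump to the failure state is redirected to a uniformly chosen state, whereas Ross's transformation removes it. The algorithms cannot detect this change, and after it all stationary probabilities are at least $\gamma/m$. The classical formula for the difference of two average costs then does all the work. It shows that the optimality gap in the modified model shrinks geometrically, and that its positive values lie in at most $n-m$ intervals, each with endpoints in the ratio $m/\gamma$. Only one number per policy has to be followed.

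The formula goes back to Howard [6], and the estimates drawn from it are counterparts of those in [7,12]. Our contribution is the shorter route to them. Sections 4 and 5 contain the whole proof. Section 6, which is not needed for it, removes $m$ from the logarithm.

## 2. Definitions

Let $I$ be a finite set of states and let $A(i)$ be the finite nonempty set of actions at $i\in I$. Action $a\in A(i)$ costs $c(i,a)$ and leads to state $j$ with probability $p(j|i,a)$. Put $m=|I|$ and $n=\sum_i|A(i)|$. A *policy* $\phi$ assigns an action $\phi(i)\in A(i)$ to each state $i$.

**Assumption 1.** For some $i^*\in I$ and $\gamma\in(0,1]$, the inequality $p(i^*|i,a)\ge\gamma$ holds for all $i\in I$ and $a\in A(i)$.

*Average-cost criterion.* Under Assumption 1, the Markov chain of any policy $\phi$ has a single recurrent class. Its long-run expected cost per step, $v^\phi$, is therefore the same for all initial states, and $\phi$ is *optimal* if it minimizes $v^\phi$.

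We take from the literature only the two textbook facts on which the algorithms are built [6; 9, Chapter 8]. First, the equations

$$g+b(i)=c(i,\phi(i))+\sum_j p(j|i,\phi(i))\,b(j),\qquad i\in I, \tag{1}$$

with $b$ set to zero at any one state, have a unique solution $(g,b)=(v^\phi,b^\phi)$. Define the *reduced costs*

$$d^\phi(i,a)=c(i,a)+\sum_j p(j|i,a)\,b^\phi(j)-b^\phi(i)-v^\phi,$$

and let $\delta^\phi=-\min_{i,a}d^\phi(i,a)$. By (1), $d^\phi(i,\phi(i))=0$ for all $i$, so $\delta^\phi\ge0$. The second fact is that $\phi$ is optimal if $\delta^\phi=0$.

*Polynomial algorithms.* As in [4], we call an algorithm *strongly polynomial* if its number of arithmetic operations is at most a polynomial in $n$.

## 3. Policy iteration for average-cost MDPs

Howard's algorithm consists of the following steps.

1. Choose an initial policy $\phi$.
2. Solve (1) and compute $d^\phi$.
3. If $\delta^\phi=0$, stop.
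4. At every state $i$ with $\min_a d^\phi(i,a)<0$, replace $\phi(i)$ by an action attaining this minimum. Go to step 2.

*Simple policy iteration* makes the replacement in step 4 at only one state, chosen so that $\min_a d^\phi(i,a)=-\delta^\phi$. Ties may be broken arbitrarily in both algorithms. An execution of step 4 is called an *update*. All that we use about an update from $\phi$ to $\psi$ is that

$$d^\phi(i,\psi(i))\le0\ \text{ for every } i,\qquad d^\phi(i,\psi(i))=-\delta^\phi<0\ \text{ for some } i. \tag{2}$$

**Theorem 1.** *Let Assumption 1 hold. From any initial policy, Howard's and simple policy iterations stop at an optimal policy after at most*

$$(n-m)\Big(1+\frac m\gamma\ln\frac m\gamma\Big)$$

*updates, and each iteration takes $O(m^3+mn)$ arithmetic operations. Hence both algorithms are strongly polynomial for fixed $\gamma$.*

This contains [4, Theorem 1]. Indeed, for $m\ge2$ we have $1\le(m/\gamma)\ln m$, so the bound is at most $m(n-m)\gamma^{-1}\ln(m^2\gamma^{-1})$. For $m=1$, the first update already selects a cheapest action.

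## 4. Uniform-restart criterion

Let $\varepsilon=\gamma/m$. Take probability $\gamma$ away from $i^*$ and spread it evenly over all states:

$$\hat p(j|i,a)=p(j|i,a)-\gamma\mathbf 1\{j=i^*\}+\varepsilon .$$

By Assumption 1, these are transition probabilities, and each of them is at least $\varepsilon$. For a policy $\phi$, let $\pi^\phi$ be the stationary distribution of the matrix $\hat p(j|i,\phi(i))$. Then

$$\pi^\phi(j)=\sum_i\pi^\phi(i)\,\hat p(j|i,\phi(i))\ge\varepsilon,\qquad j\in I. \tag{3}$$

We measure progress by the corresponding average cost

$$w^\phi=\sum_i\pi^\phi(i)\,c(i,\phi(i)).$$

The algorithms still run on the original MDP, and $b^\phi$, $d^\phi$, and $\delta^\phi$ keep their original meanings.

## 5. Comparison of policies and proof of Theorem 1

**Lemma 2.** *Under Assumption 1, any two policies $\phi$ and $\psi$ satisfy*

$$w^\psi-w^\phi=\sum_i\pi^\psi(i)\,d^\phi(i,\psi(i)).$$

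**Proof.** The difference $p(j|i,a)-\hat p(j|i,a)$ does not depend on $(i,a)$. So there is a constant $K$, depending only on $\phi$, such that for all $i$ and $a$

$$d^\phi(i,a)=c(i,a)+\sum_j\hat p(j|i,a)\,b^\phi(j)-b^\phi(i)-K .$$

Put $a=\psi(i)$ and average over $i$ with the weights $\pi^\psi(i)$. The terms with $b^\phi$ cancel by stationarity, which leaves $w^\psi-K$ on the right. For $\psi=\phi$ the left side is zero, so $K=w^\phi$. $\square$

**Proof of Theorem 1.** Let $\phi_0,\phi_1,\dots$ be the policies generated by either algorithm. Lemma 2 for the pair $(\phi_k,\phi_{k+1})$, together with (2) and (3), gives

$$w^{\phi_k}-w^{\phi_{k+1}}\ge\varepsilon\,\delta^{\phi_k}>0. \tag{4}$$

Thus no policy is repeated, and the run ends at some $\sigma=\phi_N$. This policy has $d^\sigma\ge0$ and is optimal. Set $E_k=w^{\phi_k}-w^\sigma$, which is positive for $k<N$.

Lemma 2 for the pair $(\phi_k,\sigma)$ expresses $-E_k$ as an average of values of $d^{\phi_k}$. Hence $E_k\le\delta^{\phi_k}$, and (4) yields

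$$E_{k+1}\le(1-\varepsilon)E_k\le e^{-\varepsilon}E_k. \tag{5}$$

Lemma 2 for the pair $(\sigma,\phi_k)$ expresses $E_k$ as an average of the nonnegative numbers $d^\sigma(i,\phi_k(i))$, $i\in I$, with weights at least $\varepsilon$. If $R_k$ is the largest of these numbers, then

$$\varepsilon R_k\le E_k\le R_k. \tag{6}$$

For $k<N$, the number $R_k$ is a positive value of $d^\sigma$. There are at most $n-m$ such values, because $d^\sigma$ vanishes at the $m$ actions of $\sigma$. If $R_k=R_l$ with $k\le l<N$, then (5) and (6) give

$$\varepsilon\le E_l/E_k\le e^{-\varepsilon(l-k)},$$

so $l-k\le\varepsilon^{-1}\ln\varepsilon^{-1}$. Each value therefore occurs at most $1+\varepsilon^{-1}\ln\varepsilon^{-1}$ times among $R_0,\dots,R_{N-1}$, which is the stated bound on $N$.

Finally, Gaussian elimination solves (1) in $O(m^3)$ operations, and $O(mn)$ more suffice to compute $d^\phi$ and make the update. $\square$

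We remark on the origins of the ingredients. Without the change from $p$ to $\hat p$, Lemma 2 is Howard's formula [6]. It cannot be used in that form, because the original stationary probabilities may be zero. Murthy et al. [8] assume that they are positive when studying average-reward policy iteration, and suggest securing this by a perturbation that costs a small loss in performance. Under Assumption 1, our modification leaves the reduced costs exactly unchanged.

Uniform restarts are familiar from PageRank [2], and their connection with discounting is well known. For $\gamma<1$, the number $w^\phi$ equals $\varepsilon$ times the sum of the discounted values of $\phi$ in Ross's model. Thus (5) corresponds to Ye's contraction estimate [12], and the count based on (6) is a static version of the elimination argument in [7,12].

## 6. A sharper bound

Redirecting the jump to a single state improves the count.

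**Proposition 3.** *Under Assumption 1, both algorithms make at most $(n-m)\big(1+m\gamma^{-1}\ln(e/\gamma)\big)$ updates.*

**Proof.** Keep the notation of Section 5. Fix $k<N$ and a state $s$ with $d^\sigma(s,\phi_k(s))=R_k$. The proof of Lemma 2 applies verbatim to the transition probabilities

$$p(j|i,a)-\gamma\mathbf 1\{j=i^*\}+\gamma\mathbf 1\{j=s\}.$$

Their stationary distributions give mass at least $\gamma$ to $s$. Denote the corresponding average costs by $\tilde w$. The pairs $(\sigma,\phi_k)$ and $(\phi_k,\sigma)$ now give

$$\gamma R_k\le\tilde w^{\phi_k}-\tilde w^\sigma\le\delta^{\phi_k}.$$

By (4), it follows that $E_k-E_{k+1}\ge\varepsilon\gamma R_k$.

Fix a positive value $R$ of $d^\sigma$ and consider the indices $k<N$ with $R_k=R$. By (5) and (6), at most $1+\varepsilon^{-1}\ln\gamma^{-1}$ of them have $E_k>\gamma R$. Each of the others has $E_k\le\gamma R$ and lowers the nonnegative decreasing sequence $(E_k)$ by at least $\varepsilon\gamma R$, so there are at most $\varepsilon^{-1}$ of those. Summing over the at most $n-m$ values of $R$ completes the proof. $\square$

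This bound has the same order as Scherrer's bound for simple policy iteration [11, Theorem 4], whose proof keeps track of the number of updates at each state. For Howard's algorithm alone, [11, Theorem 3] saves a further factor of $m$, and we do not reprove that refinement.
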